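# When Is the Node-Separator Model Exact? Connected Subgraphs of Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The *Maximum Weight Connected Subgraph Problem* (MWCS) is commonly modelled with node variables and node-separator inequalities. We determine the undirected graphs on which this model is exact. Its LP relaxation is integral for every choice of a fixed root if and only if the graph has no induced *odd garland*: a cycle with an odd number $q\ge3$ of pairwise non-consecutive marked nodes, all of whose chords join marked nodes. The same graphs are exactly those whose unrooted connected subgraph polytope is described by nonnegativity and by inequalities derived from tree decompositions. We separate these inequalities in polynomial time in every undirected graph. The same graphs are also exactly those in which minimum-cost node-weighted Steiner forests always satisfy a min–max relation with integral packings of separators. The class contains all AT-free, distance-hereditary and strongly chordal graphs. Finally, a related sparsity condition gives the model a constant integrality gap for node-weighted Steiner trees, in particular on disk and pseudo-disk graphs.

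## 1 Introduction

In the *Maximum Weight Connected Subgraph Problem* (MWCS), the nodes of a graph carry weights of either sign, and a connected node set of largest total weight is wanted. Connectivity requirements of this kind occur in systems biology, conservation planning, forestry and computer vision. In these applications it matters which nodes are selected, but not which edges join them.

Álvarez-Miranda, Ljubić and Mutzel [2] therefore formulated the MWCS without arc variables. Their inequalities say that a solution containing a node meets every set separating that node from the root. Carvajal et al. [5] used such inequalities in forest planning, and Fischetti et al. [10] built a Steiner tree solver on them. The basic polyhedral question about this model is on which graphs it is already a complete description.

Complete descriptions are known for a few graph classes. Korte, Lovász and Schrader [17] described the connected subgraph polytope of a tree. Wang, Buchanan and Butenko [22] proved that the unrooted two-node separator inequalities, together with bounds, suffice exactly for graphs with no three independent nodes. With edge or arc variables, exact models are known for series-parallel graphs (Goemans [12]) and for graphs with no four independent nodes (Rehfeldt, Franz and Koch [21]). Moura, Yaman and Leus [18] introduced a large family of valid inequalities indexed by node partitions, and separated them for a fixed partition. Naves and Jost [20] studied the analogous exactness question for multiway cuts and path packings.

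For the node-weighted Steiner tree problem one may also ask when the model is exact up to a constant factor. In general graphs a logarithmic approximation factor is attainable, and the problem is as hard as set cover [16]. Constant-factor approximations are known for graphs excluding a fixed minor [7] and for unit disk graphs [23].

**Our Contribution:** We answer the exactness question for all undirected graphs. Theorem 1 shows that one family of forbidden induced subgraphs, the odd garlands, characterizes each of the following properties:

- the node-separator model is integral for every fixed root;
- the unrooted polytope is described by nonnegativity and tree-decomposition inequalities;
- for all demand pairs and nonnegative integer node costs, the minimum cost of a Steiner forest equals the maximum size of a packing of separators.

Consequently, the MWCS and the node-weighted Steiner forest problem are solvable in polynomial time on these graphs. We also separate the tree-decomposition inequalities in arbitrary undirected graphs, and we correct the comparison of LP relaxations stated in [2].

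A graph has no induced odd garland exactly when certain auxiliary graphs, its *link graphs*, are all bipartite. Theorem 2 shows that if the link graphs have bounded average degree instead, then the model has a constant integrality gap for Steiner trees. This gives a randomized constant-factor approximation on disk graphs with arbitrary radii and on pseudo-disk graphs. To our knowledge it is the first for these classes.

Section 2 introduces odd garlands. Section 3 presents the models and the separation algorithm. Theorem 1 is proved in Section 4 and Theorem 2 in Section 5.

## 2 Connected Subgraphs and Odd Garlands

Throughout, $G=(V,E)$ is a finite simple undirected graph with $n$ nodes. A nonempty node set is *connected* if it induces a connected subgraph. For $S\subseteq V$, let $\chi^S$ be its incidence vector, let $\Gamma(S)$ be the set of nodes outside $S$ with a neighbor in $S$, and let $y(S)=\sum_{v\in S}y_v$. Two node sets *touch* if they intersect or are joined by an edge.

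**Definition 1** *The* connected subgraph polytope *is* $\mathscr P(G)=\operatorname{conv}\{\chi^C \mid C \text{ connected or empty}\}$. *For $r\in V$, the* rooted polytope *$\mathscr P_r(G)$ is its face $y_r=1$. The MWCS and the rooted MWCS ask to maximize a linear function over these polytopes.*

**Definition 2** *An* odd garland *is a graph consisting of a spanning cycle, on which an odd number $q\ge3$ of pairwise non-consecutive nodes are* marked*, and an arbitrary set of chords between marked nodes. The $q$ paths left after deleting the marked nodes are its* segments*. A graph is* garland-free *if no induced subgraph is an odd garland.*

For example, every chordless cycle of length at least six is an odd garland with $q=3$.

**Definition 3** *Let $M\subseteq V$, and let $L_1,\dots,L_m\subseteq V\setminus M$ be pairwise non-touching connected sets with $|\Gamma(L_i)\cap M|=2$. The simple graph on $M$ whose edges are the pairs $\Gamma(L_i)\cap M$ is a* link graph *of $G$.*

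A 0/1 matrix is *balanced* if no submatrix is, up to permutations, the edge-node incidence matrix of an odd cycle. We use two classical facts about a balanced matrix $\mathbf A$ without zero rows.

- **(B1)** All vertices of $\{y\ge0\mid \mathbf Ay=\mathbf 1\}$ are integral (Berge [4]).
- **(B2)** For every nonnegative integral $c$, the program $\max\{\mathbf 1^Tz\mid \mathbf A^Tz\le c,\ z\ge0\}$ has an integral optimal solution (Fulkerson, Hoffman and Oppenheim [11]).

**Lemma 1.** *The following are equivalent:*

1. *$G$ is garland-free.*
2. *Every link graph of $G$ is bipartite.*
3. *For all pairwise non-touching connected sets $L_1,\dots,L_m$, the matrix with rows $\chi^{\Gamma(L_i)}$ is balanced.*

*Proof.* The segments of an induced odd garland define a link graph that is an odd cycle. An odd cycle in a link graph gives a submatrix violating statement 3.

Now suppose statement 3 fails. Then there are nodes $v_1,\dots,v_q$, with $q\ge3$ odd, and pairwise non-touching connected sets $L_1,\dots,L_q$ such that
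$$\Gamma(L_i)\cap\{v_1,\dots,v_q\}=\{v_i,v_{i+1}\},$$
with indices modulo $q$. No $v_j$ lies in any $L_i$, because $v_j\in\Gamma(L_j)$. In each $G[L_i]$ take a shortest path from the neighbors of $v_i$ to the neighbors of $v_{i+1}$. These paths and $v_1,\dots,v_q$ induce an odd garland. □

The next closure property makes induction possible.

**Lemma 2.** *Let $G$ be garland-free, let $B$ be connected, and let $N=\Gamma(B)$. Obtain $G'$ by deleting $B$, adding a new node $b$, and making $K=N\cup\{b\}$ a clique. Then $G'$ is garland-free.*

*Proof.* Suppose $H$ is an induced odd garland of $G'$. A marked node has two nonadjacent neighbors, so $b$ is not marked. If $K$ meets no segment, then $b\notin V(H)$ and every new edge of $H$ is a chord between marked nodes. In that case $V(H)$ induces an odd garland in $G$, a contradiction.

So let $K$ meet a segment $L$, and let $v_1,v_2$ be the marked neighbors of $L$. Since $K$ is a clique, it meets no other segment and contains no marked node other than $v_1,v_2$. Put $L'=(L\setminus\{b\})\cup B$. Every node of $N$ has a neighbor in the connected set $B$. Hence $L'$ is connected in $G$, and its marked neighbors in $G$ are exactly $v_1$ and $v_2$. It touches no other segment, and the other segments have the same neighbors in $G$ as in $G'$. Thus $G$ has a link graph that is an odd cycle, contradicting Lemma 1. □

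**Observation 1** *Forests, AT-free graphs, distance-hereditary graphs and strongly chordal graphs are garland-free.*

Indeed, a garland contains a cycle, and nodes from three different segments form an asteroidal triple (AT). A garland has neither a pendant node nor twins, so it is not distance-hereditary [3]. In a chordal garland, each segment is a single node whose two neighbors are adjacent. Such a graph is a possibly incomplete sun, which a strongly chordal graph cannot contain [9].

The AT-free graphs include interval, permutation and cocomparability graphs, and all graphs with no three independent nodes. Every balanced matrix also yields a garland-free graph: take its columns as a clique, its rows as independent nodes, and its ones as the edges between them.

## 3 MIP Formulations on Node Variables

**Notation and Preliminaries:** A *$(u,v)$-separator* is a set $N\subseteq V$ meeting every $u$–$v$ path. We allow $u=v$, and $N$ may contain $u$ or $v$. If it contains neither, it is *proper*. For $y\in\mathbb R^V_{\ge0}$, let $\lambda(u,v)$ be the minimum of $y(N)$ over all $(u,v)$-separators.

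By the max-flow min-cut theorem, $\lambda(u,v)$ is the largest value of a fractional packing of $u$–$v$ paths in which each node $w$, ends included, carries at most $y_w$. Every $(u,w)$-separator is a $(u,v)$-separator or a $(v,w)$-separator. Hence
$$\lambda(u,v)\le\min\{y_u,y_v\},\qquad \lambda(u,w)\ge\min\{\lambda(u,v),\lambda(v,w)\}.\tag{1}$$

We say that $u$ *serves* $w$ if $\lambda(u,w)=y_w$. This relation is reflexive, and it is transitive by (1). A set $Q$ is a *serving set* if every node is served by some node of $Q$. Deleting nodes of weight zero does not change $\lambda$ on the other nodes. We write $\mathscr P_{\rm LP}(\cdot)$ for the polytope of the LP relaxation of a model.

### 3.1 The Rooted Node-Separator Model

Fixing the root $r$ in the model of [2] gives the model $(CUT_r)$, with LP relaxation
$$y\ge0,\qquad y_r=1,\qquad y(N)\ge y_\ell\quad\text{for all }\ell\in V\text{ and all }(r,\ell)\text{-separators }N.\tag{2}$$
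The choice $N=\{r\}$ gives $y_\ell\le1$. The separator inequalities say precisely that $r$ serves every node.

### 3.2 A Model Based on Tree Decompositions

A *tree decomposition* of $G$ consists of a tree $T$ and bags $V_i\subseteq V$ for $i\in V(T)$. Every edge of $G$ lies in a bag, and the bags containing any given node form a nonempty subtree. The decomposition is *pointed* if a *point* $t_i\in V_i$ is chosen in each bag. The model $(TREE)$ consists of $y\ge0$ and the inequalities
$$\sum_{i\in V(T)}y_{t_i}-\sum_{ij\in E(T)}y(V_i\cap V_j)\le1\tag{3}$$
for all pointed tree decompositions. The left-hand side is the *value* of the decomposition at $y$.

One bag gives $y_v\le1$. Two bags give the inequalities $y_u+y_v-y(N)\le1$ studied in [22]. The inequalities (3) can also be derived from the larger family in [18]; what is new here is their separation and their completeness.

**Lemma 3.** *We have $\mathscr P(G)\subseteq\mathscr P_{\rm LP}(TREE)$. Moreover, $\mathscr P_{\rm LP}(CUT_r)$ is the face $y_r=1$ of $\mathscr P_{\rm LP}(TREE)$.*

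*Proof.* The bags meeting a connected set $C$ form a subtree $T'$, and $C$ meets $V_i\cap V_j$ for each edge $ij$ of $T'$. So the value at $\chi^C$ is at most $|V(T')|-|E(T')|=1$.

If $y_r=1$, the inequalities with one or two bags imply (2). Conversely, let $y$ satisfy (2), and root $T$ at a bag containing $r$. If $j$ is the parent of $i$, then $V_i\cap V_j$ is an $(r,t_i)$-separator, so $y_{t_i}\le y(V_i\cap V_j)$. The point of the root bag contributes at most one. Summing gives (3). □

### 3.3 Splitting at a Minimum Separator

The following construction is a node version of the contraction step of Gomory and Hu [13].

Let $y>0$, and let $N$ be a proper $(u,v)$-separator with $\theta:=y(N)=\lambda(u,v)$. Let $B$ be the component of $v$ in $G-N$, and let $A=V\setminus(N\cup B)$. The *split at $N$* consists of two weighted graphs:

- $G_A$ arises from $G[A\cup N]$ by adding a node $b$ and making $N\cup\{b\}$ a clique.
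- $G_B$ arises from $G[B\cup N]$ by adding a node $a$ and making $N\cup\{a\}$ a clique.

The weights $y^A$ and $y^B$ agree with $y$ on the old nodes and equal $\theta$ on the new node. Let $\lambda^A$ and $\lambda^B$ be the corresponding connectivity functions.

**Lemma 4.** *The following statements hold, as do their counterparts with $(A,u,b)$ and $(B,v,a)$ exchanged.*

1. *If $G$ is garland-free, so is $G_A$.*
2. *$\lambda^A(u,b)=\theta$.*
3. *$\lambda^A(w,w')=\lambda(w,w')$ for all $w,w'\in A\cup N$.*
4. *$\lambda(u,w)\ge\lambda(w,w')$ for all $w\in A\cup N$ and $w'\in B\cup N$.*

*Proof.* 1. Since $y>0$, the separator $N$ is inclusion-minimal. Thus the components of $u$ and of $v$ in $G-N$ both have neighborhood $N$. Applying Lemma 2 to either component, and deleting nodes if necessary, gives $G_A$ and $G_B$.

For the other statements, fix a packing of $u$–$v$ paths of value $\theta$. Each path meets $N$ exactly once, and each $s\in N$ carries exactly $y_s$. Cutting the paths at $N$ gives *heads* from $u$ to $N$ through $A$, and *tails* from $N$ to $v$ through $B$. The arguments below are symmetric in the two sides.

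2. Extend the heads to $b$, and note that $y^A_b=\theta$.

3. Dropping the nodes of $B$ from a $w$–$w'$ path of $G$ gives a path of $G_A$. Hence $\lambda^A(w,w')\ge\lambda(w,w')$.

Conversely, take a maximum packing in $G_A$ consisting of induced paths. Such a path avoids $b$ and has at most one edge $ss'$ inside $N$. Replace this edge by a tail from $s$ to $v$ followed by a reversed tail from $v$ to $s'$, distributing the flow proportionally over the tails. At most $y_s$ units use the tails at $s$, so the capacities in $B$ are respected. Shortening the resulting walks to paths gives a packing of the same value in $G$.

4. Stop each path of a maximum $w$–$w'$ packing at its first node in $N$, and continue proportionally along the tails. This shows $\lambda(w,v)\ge\lambda(w,w')$. Also $\lambda(u,v)=y(N)\ge\lambda(w,w')$. Now apply (1). □

For a level $s\ge0$, the relation $\lambda(w,w')>s$ is an equivalence relation on $\{w\mid y_w>s\}$, by (1). Let $h_s(y)$ be its number of classes, and put
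$$\kappa(y)=\int_0^\infty h_s(y)\,ds.$$
For an incidence vector, $\kappa$ counts connected components. If one node $r$ serves all nodes, then $\kappa(y)=y_r$.

**Lemma 5.** *Let $y>0$, let $Q$ be an inclusion-minimal serving set, and let $u,v\in Q$ be distinct. Then every minimum $(u,v)$-separator $N$ is proper and disjoint from $Q$. In the split at $N$, the sets $Q\cap A$ and $Q\cap B$ are serving sets of $G_A$ and $G_B$, and*
$$\kappa(y)=\kappa(y^A)+\kappa(y^B)-\theta.\tag{4}$$

*Proof.* By minimality and transitivity, no node of $Q$ serves another. So $\theta<\min\{y_u,y_v\}$, and $N$ is proper. Lemma 4(4) with $w=w'$ shows that $u$ serves every node of $N$. Hence $Q\cap N=\emptyset$.

If $w\in A\cup N$ is served by a node of $Q\cap B$, then $u$ also serves $w$, by Lemma 4(4). Lemma 4(2) and 4(3) now show that $Q\cap A$ is a serving set of $G_A$. The same argument applies to $G_B$.

At level $s$, the classes of $G_A$ are the nonempty intersections of the classes of $G$ with $A\cup N$, except that $b$ joins the class of $u$ when $s<\theta$. The analogous statement holds for $G_B$. If a class of $G$ meets both $A\cup N$ and $B\cup N$, then $s<\theta$, and the class contains $u$ by Lemma 4(4). Conversely, for $s<\theta$ the class of $u$ contains $v$. Thus $h_s(y^A)+h_s(y^B)-h_s(y)$ equals one for $s<\theta$ and zero otherwise. Integrating gives (4). □

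**Proposition 1** *For every graph and every $y\ge0$, the maximum value of a pointed tree decomposition is $\kappa(y)$. For rational $y$, a maximizer can be found in polynomial time. Hence the inequalities (3) can be separated in polynomial time.*

*Proof.* The value of a pointed tree decomposition is the integral over $s\ge0$ of
$$|\{i\mid y_{t_i}>s\}|-|\{ij\in E(T)\mid y(V_i\cap V_j)>s\}|.\tag{5}$$
Keep only the edges of $T$ counted in (5). Each component of the resulting forest contributes at most one to (5), and at most zero unless one of its points has weight above $s$. Points of different components are separated by a set of weight at most $s$. So (5) is at most $h_s(y)$, and the value is at most $\kappa(y)$.

We attain $\kappa(y)$ by induction on the size of a serving set $Q$. The case $y=0$ is trivial. Nodes of weight zero can be deleted and later added to every bag, so assume that $y>0$ and that $Q$ is minimal. If $Q=\{r\}$, take one bag with point $r$.

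Otherwise split as in Lemma 5. By induction, $G_A$ and $G_B$ have pointed tree decompositions of values $\kappa(y^A)$ and $\kappa(y^B)$, with all points in $Q$. Deleting $a$ and $b$ from the bags does not decrease these values. Since $N$ is a clique in both graphs, each decomposition has a bag containing $N$. Joining these two bags gives a pointed tree decomposition of $G$ of value at least $\kappa(y^A)+\kappa(y^B)-\theta=\kappa(y)$.

There are fewer than $n$ splits. Each requires polynomially many maximum flows in a graph with at most $n$ nodes. □

## 4 Polyhedral Study

Let $D$ be a set of node pairs, each lying within a component of $G$. A *$D$-connector* is a set $F\subseteq V$ such that each pair is joined by a path in $G[F]$. Finding a cheapest one is the *node-weighted Steiner forest problem*. A *$D$-separator* is an $(s,t)$-separator for some $\{s,t\}\in D$. A set is a $D$-connector exactly when it meets every $D$-separator.

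**Theorem 1** *For an undirected graph $G$, the following are equivalent:*

1. *$G$ is garland-free.*
2. *$\mathscr P_{\rm LP}(CUT_r)=\mathscr P_r(G)$ for every $r\in V$.*
3. *$\mathscr P_{\rm LP}(TREE)=\mathscr P(G)$.*
4. *For every $D$ as above and every $c\in\mathbb Z^V_{\ge0}$, the minimum cost of a $D$-connector equals the maximum number of $D$-separators, with repetitions allowed, such that each node $v$ lies in at most $c_v$ of them.*

We first place $(TREE)$ among the earlier models. The theorem is proved in Sections 4.2–4.4.

### 4.1 Comparison with Earlier MIP Models

Two unrooted relaxations from [2] are relevant here.

The model $(PCStT)$ has variables $z\ge0$ on the bidirected edges and on arcs leaving an artificial root. The root arcs have total value one. With $\delta^-(S)$ denoting the arcs entering $S$, the constraints are $z(\delta^-(v))=y_v$ for $v\in V$, and $z(\delta^-(S))\ge y_k$ for $k\in S\subseteq V$.

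The model $(CUT)$ has root variables $x$ with $x(V)=1$ and $0\le x\le y\le\mathbf 1$. It requires $y(N)+x(W)\ge y_\ell$ for each proper separator $N$ between $\ell$ and another node, where $W$ is the component of $\ell$ in $G-N$.

**Proposition 2** *We have:*

1. *If $(y,z)\in\mathscr P_{\rm LP}(PCStT)$, then $y\in\mathscr P_{\rm LP}(TREE)$.*
2. *If $y\in\mathscr P_{\rm LP}(TREE)$ and $y(V)\ge1$, then $(x,y)\in\mathscr P_{\rm LP}(CUT)$ for some $x$.*
3. *On the path with three nodes, some point of $\mathscr P_{\rm LP}(CUT)$ violates (3).*

*Proof.* 1. The arcs inside a bag $V_i$ have total value at most $y(V_i)-y_{t_i}$. The arcs inside $V$ have total value $y(V)-1$, and each lies inside a bag. Since $\sum_iy(V_i)=y(V)+\sum_{ij\in E(T)}y(V_i\cap V_j)$, inequality (3) follows.

2. Order the nodes, and let $x_v$ be the measure of the set of levels at which $v$ is first in its class. Then $x\le y$ and $x(V)=\kappa(y)\le1$. For $y(N)\le s<y_\ell$, the class of $\ell$ lies in $W$. Hence $x(W)\ge y_\ell-y(N)$. Finally, increase $x$ subject to $x\le y$ until $x(V)=1$.

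3. Take $x=(\frac12,0,\frac12)$ and $y=(1,\frac12,1)$, so that $y_1+y_3-y_2=\frac32$. □

In particular, the equality of the relaxations $(PCStT)$ and $(CUT)$ stated in [2, Proposition 3] does not hold; see [21] for an earlier comparison of such formulations. The example also explains why Theorem 1 uses either a fixed root or the inequalities (3).

### 4.2 Complete Descriptions of the Polytopes

A *representation* of $y$ is a nonnegative weighting $\mu$ of connected sets with $\sum_C\mu_C\chi^C=y$. Its *size* is $|\mu|=\sum_C\mu_C$. It *uses* the sets of positive weight.

**Lemma 6.** *Consider a split at $N$. Let $\mu^A$ and $\mu^B$ be representations of $y^A$ in $G_A$ and of $y^B$ in $G_B$ that use neither $\{b\}$ nor $\{a\}$. Then $y$ has a representation in $G$ of size $|\mu^A|+|\mu^B|-\theta$. Each set it uses contains $C\setminus\{a,b\}$ for some set $C$ used by $\mu^A$ or $\mu^B$.*

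*Proof.* The sets used by $\mu^A$ that contain $b$ have total weight $\theta=y(N)$, and each of them meets $N$. Therefore each contains exactly one node of $N$, and all other used sets avoid $N$. In particular, no used set contains an edge inside $N$, and deleting $b$ leaves a set that is connected in $G$. The same holds for $\mu^B$.

Keep the sets avoiding $N$, with their weights. For each $w\in N$, and all sets $C\ni w$ used by $\mu^A$ and $C'\ni w$ used by $\mu^B$, give the connected set $(C\cup C')\setminus\{a,b\}$ the weight $\mu^A_C\mu^B_{C'}/y_w$. On either side the sets containing $w$ have total weight $y_w$, so this is a representation of $y$. The combined sets have total weight $\theta$ and replace sets of total weight $2\theta$. □

The next proof splits at tight separators, as in the classical inductive proof of Menger's theorem. When no useful split remains, the tight constraints reduce to a balanced system.

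**Proposition 3** *Let $G$ be garland-free, let $y\ge0$, and suppose that $r$ serves every node. Then $y$ has a representation using only sets that contain $r$.*

*Proof.* We use induction on $n$. The cases $n=1$ and $y_r=0$ are trivial. After scaling, $y\in\mathscr P_{\rm LP}(CUT_r)$, and by convexity we may assume that $y$ is a vertex of this polytope. If a coordinate is zero, we delete that node and apply induction. So assume $y>0$, which implies that $G$ is connected.

Call a pair $(\ell,N)$ *tight* if $N$ is a proper $(r,\ell)$-separator with $y(N)=y_\ell$. Such an $N$ is a minimum separator, so it defines a split with $u=r$, $v=\ell$ and $\theta=y_\ell$.

*Case 1: Some tight pair has $|A|\ge2$ and $|B|\ge2$.* Then $G_A$ and $G_B$ are garland-free and have fewer than $n$ nodes. By Lemma 4(2) and 4(3), $r$ serves every node of $G_A$. For $w\in B\cup N$, the counterpart of Lemma 4(4) gives $\lambda(\ell,w)\ge\lambda(w,r)=y_w$. So $\ell$ serves every node of $G_B$.

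By induction, $y^A$ has a representation by sets containing $r$, and $y^B$ has one by sets containing $\ell$. Their sizes are $1$ and $\theta$. Lemma 6 gives a representation of $y$ of size one. Since $y_r=1$, all its sets contain $r$.

*Case 2: Every tight pair has $B=\{\ell\}$ or $A=\{r\}$.* By minimality of $N$, this means $N=\Gamma(\ell)$ or $N=\Gamma(r)$, respectively. Put $O=\{v\ne r\mid y_v=1\}$. Since $y>0$, the only nontrivial tight inequalities with an improper separator are $y_r\ge y_v$ for $v\in O$.

The set $O$ is nonempty. Otherwise, multiplying all coordinates except $y_r$ by a common factor would preserve all tight constraints, and $y$ would not be a vertex. If a tight pair has $A=\{r\}$, then $N$ is an $(r,v)$-separator for every $v\in O$. In that case $y(\Gamma(r))=y_\ell=1$.

Let $L$ be the set of nodes $\ell$ that have a tight pair with $B=\{\ell\}$. None of them is adjacent to $r$. If two nodes $\ell,\ell'\in L$ were adjacent, then
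$$y_\ell=y(\Gamma(\ell))\ge y_{\ell'}=y(\Gamma(\ell'))\ge y_\ell.$$
Equality would make $\{\ell,\ell'\}$ a component of $G$, which is impossible. So $L\cup\{r\}$ is independent.

Let $L_1$ consist of $L\cap O$, together with $r$ if some tight pair has $A=\{r\}$. The vector $y$ satisfies the system
$$\xi_v=1\quad(v\in O\cup\{r\}),\qquad \xi(\Gamma(\ell))=1\quad(\ell\in L_1),\tag{6}$$
$$\xi_\ell=\xi(\Gamma(\ell))\quad(\ell\in L\setminus O).\tag{7}$$
This system implies all constraints tight at $y$, so $y$ is its only solution.

By independence, each variable $\xi_\ell$ with $\ell\in L\setminus O$ occurs only in its own equation (7). Hence (6) uniquely determines all other variables. The matrix of (6) is balanced: apply Lemma 1 to the singletons in $L_1$, and note that unit rows cannot belong to an odd-cycle submatrix. By (B1), the variables determined by (6) are integral, and by (7) so are the rest. Thus $y=\chi^V$, and $V$ is connected. □

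**Proposition 4** *Let $G$ be garland-free, let $y\ge0$, and let $Q$ be a serving set. Then $y$ has a representation of size $\kappa(y)$ using only sets that meet $Q$.*

*Proof.* We use induction on $|Q|$. As before, we may assume that $y>0$ and that $Q$ is minimal. If $Q=\{r\}$, Proposition 3 gives a representation of size $y_r=\kappa(y)$.

Otherwise split as in Lemma 5. Both $G_A$ and $G_B$ are garland-free, so induction applies with the serving sets $Q\cap A$ and $Q\cap B$. All sets used by the two representations meet $Q$, so neither $\{a\}$ nor $\{b\}$ is used. Lemma 6 and equation (4) finish the proof. □

### 4.3 Packing Separators

**Proposition 5** *If $G$ is garland-free, then the system*
$$y\ge0,\qquad y(N)\ge1\quad\text{for all }D\text{-separators }N\tag{8}$$
*is totally dual integral.*

*Proof.* We uncross an optimal dual solution in the manner of Edmonds and Giles [8], and then show that its support is balanced. Fix $c\in\mathbb Z^V_{\ge0}$; for other integral $c$ the dual is infeasible.

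Obtain $G^+$ by attaching a pendant node $v'$ to every $v\in V$. Pendant nodes lie on no cycle, so $G^+$ is garland-free. A *cut* is an unordered pair $(X,Y)$ of *sides* such that $X\cup Y=V(G^+)$, $X\cap Y\subseteq V$, and no edge joins $X\setminus Y$ to $Y\setminus X$. It is *active* if $s'$ and $t'$ lie on different sides for some $\{s,t\}\in D$. The sets $X\cap Y$ of active cuts are exactly the $D$-separators.

The dual of minimizing $c^Ty$ over (8) therefore assigns weights $z\ge0$ to active cuts, subject to $\sum z_{(X,Y)}\chi^{X\cap Y}\le c$. This feasible region is compact, since $D$-separators are nonempty. Choose $z$ by the following criteria, in order:

- maximize $\sum z_{(X,Y)}$;
- minimize $\sum z_{(X,Y)}|X\cap Y|$;
- maximize $\sum z_{(X,Y)}(|X|-|Y|)^2$.

By the second criterion, $N=X\cap Y$ is an inclusion-minimal $D$-separator for every cut in the support. If the cut separates $s'$ from $t'$, their components in $G^+-N$ thus both have neighborhood $N$. So each of $X\setminus Y$ and $Y\setminus X$ contains a connected set with neighborhood exactly $N$.

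*The support is nested.* Take two cuts $(X,Y)$ and $(X',Y')$ in the support. They divide the pendant nodes into four quadrants. Call a quadrant active if it contains exactly one of $s',t'$ for some $\{s,t\}\in D$. Each of the four sides contains an active quadrant, so two opposite quadrants are active. After renaming the sides, both
$$(X\cap X',\,Y\cup Y')\quad\text{and}\quad(X\cup X',\,Y\cap Y')$$
are therefore active cuts.

Move a small equal weight from the two old cuts to these two. Since $\chi^{X\cap Y}=\chi^X+\chi^Y-\mathbf 1$, the load of every node and the first two objectives are unchanged. The sum of the two quantities $|X|-|Y|$ is also unchanged. For $(X\cup X',Y\cap Y')$, this quantity strictly exceeds both old values unless that ordered pair equals $(X,Y)$ or $(X',Y')$. By strict convexity and the third criterion, one of these equalities holds. Hence, after renaming the sides again,
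$$X\subseteq Y'\quad\text{and}\quad X'\subseteq Y.\tag{9}$$
We say that $Y$ *faces* the second cut and $Y'$ faces the first. A side facing a cut contains the separator of that cut.

*The support is balanced.* Suppose not. Then there are nodes $v_1,\dots,v_q$, with $q\ge3$ odd, and cuts in the support whose separators satisfy
$$N_i\cap\{v_1,\dots,v_q\}=\{v_i,v_{i+1}\}.$$
Fix $i$. If $j$ and $j+1$ both differ from $i$, then the sides of cut $i$ facing cuts $j$ and $j+1$ both contain $v_{j+1}$. As $v_{j+1}\notin N_i$, they are the same side. So one side $Y_i$ faces all the other $q-1$ cuts. With $X_i$ denoting the opposite side, (9) gives $X_i\subseteq Y_j$ for all $i\ne j$.

Choose a connected set $L_i\subseteq X_i\setminus Y_i$ with neighborhood $N_i$. For $j\ne i$ we have $L_i\cup N_i\subseteq Y_j$, and $Y_j$ is disjoint from $L_j$. Thus the sets $L_i$ are pairwise non-touching, contradicting Lemma 1 for $G^+$.

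By (B2), the dual restricted to the support of $z$ has an integral optimal solution. Its value equals that of $z$, so it is optimal for the full dual. □

### 4.4 Proof of Theorem 1

*1 ⇒ 3.* Let $y\in\mathscr P_{\rm LP}(TREE)$. Proposition 1 gives $\kappa(y)\le1$. By Proposition 4 with $Q=V$, the vector $y$ has a representation of size at most one. Putting the remaining weight on the empty set shows $y\in\mathscr P(G)$. The reverse inclusion is in Lemma 3.

*3 ⇒ 2.* Pass to the face $y_r=1$, using Lemma 3.

*1 ⇒ 4.* A totally dual integral system with integral right-hand side defines an integral polyhedron [8]. So by Proposition 5, both the minimization over (8) and its dual have integral optimal solutions.

For the remaining implications, suppose $H$ is an induced odd garland with $q$ marked nodes. A connected subset of $V(H)$ containing all unmarked nodes must contain a marked neighbor of every segment. It therefore contains at least $(q+1)/2$ marked nodes.

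*2 ⇒ 1.* Choose an unmarked root $r$. Set $y=1$ on unmarked nodes, $y=\frac12$ on marked nodes, and $y=0$ outside $H$. Routing flow in the two directions around the cycle shows that $r$ serves every node. If $y$ belonged to $\mathscr P_r(G)$, it would be a convex combination of sets of the kind just described. This is impossible, because the marked nodes have total weight $q/2$.

*4 ⇒ 1.* Let $D$ consist of all pairs of unmarked nodes. Give unmarked nodes cost $0$, marked nodes cost $1$, and nodes outside $H$ cost $q$. Every $D$-connector costs at least $(q+1)/2$. A separator in a packing contains no unmarked node, so it contains at least two marked nodes. Hence a packing has at most $q/2$ members. □

A minimal serving set is independent, because the heavier of two adjacent nodes serves the other. The construction in Proposition 1 therefore needs at most as many bags as the independence number of $G$. For graphs with no three independent nodes, this recovers the description in [22].

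## 5 Algorithmic Results

### 5.1 Exact Algorithms

**Corollary 1** *On garland-free graphs, the MWCS, the rooted MWCS, and the node-weighted Steiner forest problem with nonnegative costs can be solved in polynomial time.*

*Proof.* The systems (2) and (8) are separated by minimum cuts, and (3) by Proposition 1. The ellipsoid method thus finds optimal vertices in polynomial time [14]. These vertices are integral by Theorem 1 and Proposition 5. □

### 5.2 Graphs with Sparse Link Graphs

Let $G$ be connected, let $R\subseteq V$ be a set of terminals with $r\in R$, and let $c\ge0$. The *node-weighted Steiner tree problem* asks for a cheapest connected set containing $R$. Its node-separator bound is
$$v_{LP}=\min\{c^Ty\mid y\in\mathscr P_{\rm LP}(CUT_r),\ y_t=1\text{ for all }t\in R\}.$$

**Theorem 2** *For every positive integer $d$ there is a constant $K_d$ with the following property. If every link graph $H$ of $G$ has at most $d|V(H)|$ edges, then a randomized polynomial-time algorithm finds a connected set containing $R$ of expected cost at most $K_d\,v_{LP}$.*

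Both the LP and every solution pay for the terminals in full, so we may assume that terminals have cost zero. Let $\operatorname{dist}(v)$ be the minimum cost of a path from $R$ to $v$, including $c_v$, and put $U_s=\{v\mid\operatorname{dist}(v)\le s\}$.

Let $\mathscr U$ be the family of all components of the graphs $G[U_s]$, $s\ge0$, that do not contain all of $R$. Any two members are nested or non-touching, so $|\mathscr U|\le2n$. Each $U\in\mathscr U$ contains one terminal and misses another. Hence every feasible LP solution satisfies $y(\Gamma(U))\ge1$.

The next lemma shows that it is enough to hit these few separators. It is related in spirit to the reduction to facility location in [19], which loses a logarithmic factor.

**Lemma 7.** *Given a set $X$ meeting $\Gamma(U)$ for every $U\in\mathscr U$, one can find in polynomial time a connected set containing $R$ of cost at most $3c(X)$.*

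*Proof.* If $v\in\Gamma(U_s)$, then $\operatorname{dist}(v)-c_v\le s<\operatorname{dist}(v)$. Therefore
$$\int_0^\infty|X\cap\Gamma(U_s)|\,ds\le c(X).$$
Let $\rho$ be the distance between terminals after the costs on $X$ are set to zero. Let $m(t)$ be the number of components of the graph on $R$ that joins pairs with $\rho\le t$.

Assign each node of $U_s$ to a nearest terminal, and each terminal to itself. If two nodes of $U_s$ are adjacent or have a common neighbor in $X$, their terminals are at $\rho$-distance at most $2s$. Unless one component of $G[U_s]$ contains $R$, every component has a neighbor in $X\cap\Gamma(U_s)$. Hence $m(2s)\le\max\{1,|X\cap\Gamma(U_s)|\}$.

A minimum spanning tree of $(R,\rho)$ thus has length
$$\int_0^\infty(m(t)-1)\,dt\le2c(X).$$
The union of the corresponding paths has original cost at most $3c(X)$. □

A *trace* on $M\subseteq V$ is a set $\Gamma(U)\cap M$ with $U\in\mathscr U$. The second half of the following proof is a known counting argument for hypergraphs with sparse Delaunay graphs (cf. [1]).

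**Lemma 8.** *Under the hypothesis of Theorem 2, put $\alpha=d+2$. For all $M\subseteq V$ and $k\ge2$, there are at most $|M|(6\alpha k+1)^{2\alpha+1}$ distinct nonempty traces on $M$ of size at most $k$.*

*Proof.* We first show that there are at most $\alpha|M|$ traces of size two. Choose one set $U$ for each of them. If $U\subseteq U'$ and $U\cap M=U'\cap M$, then $\Gamma(U)\cap M\subseteq\Gamma(U')\cap M$. So two chosen sets with the same intersection with $M$ cannot be nested.

The chosen sets disjoint from $M$ are therefore pairwise non-touching. They define a link graph, so there are at most $d|M|$ of them. The other chosen sets have distinct nonempty intersections with $M$. These intersections form a laminar family, so there are at most $2|M|$ of them.

Now join two nodes of $M$ if they lie in a common trace of size at most $k$, and call the resulting graph $J$. Sample each node independently with probability $1/k$. Each edge of $J$ becomes a trace on the sample with probability at least $k^{-2}(1-1/k)^{k-2}\ge1/(3k^2)$. The expected number of two-element traces on the sample is at most $\alpha|M|/k$. Hence $|E(J)|\le3\alpha k|M|$.

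The same argument applies to every subset of $M$. So $M$ can be ordered such that each node has at most $6\alpha k$ later neighbors in $J$. A nonempty trace of size at most $k$ is determined by its first node and its intersection with the later neighbors of that node.

A shattered set of size $p$ satisfies $\binom p2\le\alpha p$, so $p\le2\alpha+1$. By the Sauer–Shelah lemma, each first node allows at most $(6\alpha k+1)^{2\alpha+1}$ intersections. □

*Proof of Theorem 2.* We use the following result of Chan, Grant, Könemann and Sharpe [6]. Suppose that, for a constant $\beta$ and all $k\ge1$, every submatrix of a 0/1 matrix with $m$ columns has at most $\beta mk^\beta$ distinct rows with exactly $k$ ones. Then a randomized polynomial-time algorithm covers the rows by columns at expected cost $O_\beta(1)$ times the optimum of the weighted covering LP.

By Lemma 8, this applies to the matrix with rows $\chi^{\Gamma(U)}$, $U\in\mathscr U$, with $\beta$ depending only on $d$. Its covering LP has value at most $v_{LP}$. Apply Lemma 7 to the resulting cover. □

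A family of *pseudo-disks* is a family of closed Jordan regions in which any two boundaries intersect at most twice. Disks of arbitrary radii are an example.

**Corollary 2** *On intersection graphs of pseudo-disks, and on graphs excluding a fixed topological minor, the node-weighted Steiner tree problem has a constant integrality gap for the node-separator model and a randomized constant-factor approximation.*

*Proof.* A link graph is a topological minor of $G$, and graphs excluding a fixed topological minor have bounded average degree. This settles the second class.

For pseudo-disks, the regions of each set $L_i$ in Definition 3 have a compact, path-connected union. These unions are pairwise disjoint, and each meets exactly two regions of $M$. Inside each union choose an arc or a point meeting both regions, and thicken it slightly. We obtain disjoint Jordan regions, each meeting exactly its two regions of $M$.

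Keszegh [15] proved that, for two families of pseudo-disks, the following graph on the first family is planar: join two members whenever some member of the second family meets exactly these two. So all link graphs are planar, and Theorem 2 applies with $d=3$. □

## 6 Conclusion

In undirected graphs, induced odd garlands are the only obstruction to the node-separator model being exact for all roots. Excluding them also gives a complete description of the unrooted polytope and a min–max theorem for node-weighted Steiner forests. When the link graphs are sparse, the model remains accurate within a constant factor for Steiner trees.

These results do not cover general digraphs, or additional cardinality and budget constraints. We also leave open whether garland-free graphs can be recognized in polynomial time, a question that includes the recognition of balanced matrices. The algorithms of Corollary 1 do not need such a test.

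## References

1. Ackerman, E., Keszegh, B., Pálvölgyi, D.: On tangencies among planar curves with an application to coloring L-shaped segments. European Journal of Combinatorics **121** (2024)
2. Álvarez-Miranda, E., Ljubić, I., Mutzel, P.: The maximum weight connected subgraph problem. In: Facets of Combinatorial Optimization, pp. 245–270. Springer (2013)
3. Bandelt, H.-J., Mulder, H.M.: Distance-hereditary graphs. Journal of Combinatorial Theory B **41**, 182–208 (1986)
4. Berge, C.: Balanced matrices. Mathematical Programming **2**, 19–31 (1972)
5. Carvajal, R., Constantino, M., Goycoolea, M., Vielma, J.P., Weintraub, A.: Imposing connectivity constraints in forest planning models. Operations Research **61**, 824–836 (2013)
6. Chan, T.M., Grant, E., Könemann, J., Sharpe, M.: Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In: SODA 2012, pp. 1576–1585 (2012)
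7. Demaine, E.D., Hajiaghayi, M., Klein, P.N.: Node-weighted Steiner tree and group Steiner tree in planar graphs. ACM Transactions on Algorithms **10**(3) (2014)
8. Edmonds, J., Giles, R.: A min-max relation for submodular functions on graphs. Annals of Discrete Mathematics **1**, 185–204 (1977)
9. Farber, M.: Characterizations of strongly chordal graphs. Discrete Mathematics **43**, 173–189 (1983)
10. Fischetti, M., Leitner, M., Ljubić, I., Luipersbeck, M., Monaci, M., Resch, M., Salvagnin, D., Sinnl, M.: Thinning out Steiner trees: a node-based model for uniform edge costs. Mathematical Programming Computation **9**, 203–229 (2017)
11. Fulkerson, D.R., Hoffman, A.J., Oppenheim, R.: On balanced matrices. Mathematical Programming Study **1**, 120–132 (1974)
12. Goemans, M.X.: The Steiner tree polytope and related polyhedra. Mathematical Programming **63**, 157–182 (1994)
13. Gomory, R.E., Hu, T.C.: Multi-terminal network flows. Journal of the SIAM **9**, 551–570 (1961)
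14. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
15. Keszegh, B.: Coloring intersection hypergraphs of pseudo-disks. Discrete & Computational Geometry **64**, 942–964 (2020)
16. Klein, P.N., Ravi, R.: A nearly best-possible approximation algorithm for node-weighted Steiner trees. Journal of Algorithms **19**, 104–115 (1995)
17. Korte, B., Lovász, L., Schrader, R.: Greedoids. Springer (1991)
18. Moura, P.F.S., Yaman, H., Leus, R.: On the connected (sub)partition polytope. arXiv:2401.01716 (2024)
19. Naor, J., Panigrahi, D., Singh, M.: Online node-weighted Steiner tree and related problems. In: FOCS 2011, pp. 210–219 (2011)
20. Naves, G., Jost, V.: The graphs with the max-Mader-flow-min-multiway-cut property. arXiv:1101.2061 (2011)
21. Rehfeldt, D., Franz, H., Koch, T.: Optimal connected subgraphs: integer programming formulations and polyhedra. Networks **80**(3), 314–332 (2022)
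22. Wang, Y., Buchanan, A., Butenko, S.: On imposing connectivity constraints in integer programs. Mathematical Programming **166**, 241–271 (2017)
23. Zou, F., Li, X., Gao, S., Wu, W.: Node-weighted Steiner tree approximation in unit disk graphs. Journal of Combinatorial Optimization **18**, 342–349 (2009)
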